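# Worst-case Rate and Gain Limits of Contraction Metrics for Discrete-time Stirred-tank Reactors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete-time control contraction metrics (DCCMs) are usually sought among polynomials of a chosen degree. This article determines what no degree can achieve for Euler-discretised stirred-tank reactors with a heat input, a positive feed and reactions of a common order $m\ge1$, each converting one species into another. Under a step-size condition, all such reactors can be tracked at the washout rate. A constant DCCM approaches this rate if the only cycles of the network are reversible pairs without an exit. For any first-order network, an affine dual metric approaches half of it. These guarantees are optimal in the worst case. Take two identical copies of any network that violates the cycle condition. For $m=1$, suitable Arrhenius kinetics and small sampling periods bring the best certifiable rate arbitrarily close to half the washout rate. For $m>1$, they exclude every DCCM. The worst-case trade-off between rate and small-disturbance gain is also found for first-order reactors. The lower bounds allow arbitrary metrics and feedback gains, and use temperature references that may jump.

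**Keywords:** discrete-time nonlinear processes, control contraction metric, differential dissipativity, reaction networks, Fisher information metric

## 1. Introduction

A flexibly operated reactor must follow targets that are unknown when its controller is designed. Contraction theory [2, 3] addresses this with one Riemannian metric that certifies convergence to every feasible reference. Wei, McCloy and Bao [1] developed the approach for sampled processes. They gave matrix inequalities for contraction and differential dissipativity, solved them by sum of squares (SOS) programming, and applied them to a continuous stirred-tank reactor (CSTR) with parallel first-order reactions. Their conditions are sufficient. When a search returns a slow rate, the designer cannot tell whether a richer metric would help.

Several earlier results bear on this question. Control contraction metrics always exist for feedback linearisable continuous-time systems [3]. Compartmental systems and many reaction networks are nonexpansive in polyhedral norms [4–6], and such norms have been compared with weighted Euclidean ones [7]. A *constant* quadratic form can lose a factor $\sqrt n$ per step against a general norm [8], and can fail altogether for averaging dynamics [9]. These obstructions do not apply to a state-dependent metric. Indeed, all stochastic matrices contract the Fisher information metric [10, 11], which Chentsov and Campbell characterised by invariance under Markov embeddings between spaces of all dimensions [12, 13]. To our knowledge, sharp limits for state-dependent metrics with feedback have not been obtained for reactor networks.

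This article provides them. Let $\theta$ be the fraction of the tank replaced in one sample. The best tracking error decay is $(1-\theta)^k$, whereas a DCCM with rate $\beta$ certifies $(1-\beta)^{k/2}$. Call a network *triangular* if each directed cycle is a pair $i\rightleftharpoons j$ from which no other reaction starts. The fraction of the optimal exponent that DCCMs can guarantee is as follows.

| Network | Reaction order | Guaranteed fraction (supremum) | Metric |
|---|---|---|---|
| triangular | $m\ge1$ | $1$ | constant |
| any other | $m=1$ | $1/2$ | affine dual metric |
| any other | $m>1$ | none | may not exist |

The positive entries hold for every reactor satisfying the assumptions of Section 2. Their optimality in the last two rows is the main result. It is proved on two identical copies of the given network, with suitable Arrhenius kinetics, small $\theta$ and references whose temperature may jump. For first-order kinetics we also show that the worst-case boundary between the rate $\beta$ and the small-disturbance gain $\gamma$ is $\gamma^2(1-\beta/\theta)=1$.

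The article is organised as follows. Section 2 introduces the reactors and the certificates. Section 3 constructs metrics, and Section 4 proves the matching limits. Section 5 applies the results to the reaction scheme of [1], and Section 6 concludes.

**Notation.** The unit vectors are $e_i$, and $\mathbf 1$ is the vector of ones. A superscript $+$ denotes the next sample, and $\preceq$ is the semidefinite order. For a matrix function $W$, we write $w_p(\xi)=\xi^\top W(p)\xi$.

## 2. Contraction Analysis of Discrete-time Reactor Networks

This section establishes the performance that feedback can achieve, and then recalls the conditions used to certify it.

### 2.1 Process Model

A network $G$ is a directed graph on $n$ species whose edges $i\to j$ are reactions. The state $x=(c,T)$ consists of all concentrations and the temperature, and evolves as

$$
\begin{aligned}
c^+&=c+\theta\Big(c^f+\nu d-c+\sum_{i\to j}\kappa_{ij}(T)\,c_i^m\,(e_j-e_i)\Big),\\
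T^+&=f_T(c,T)+\Delta_t u .
\end{aligned}\tag{1}
$$

Here $\theta\in(0,1)$ is the sampling period $\Delta_t$ divided by the residence time, $u$ is the heat input, and $f_T$ is any $C^1$ energy balance. The rate functions $\kappa_{ij}\ge0$ are smooth and may vanish identically. The operating region is

$$\mathcal X=\{c\ge0,\ \mathbf 1^\top c\le1\}\times[T_-,T_+],\qquad 0<T_-<T_+ .$$

Any input that keeps $T$ in its interval is allowed.

We assume throughout that the feed $c^f$ has positive entries summing to one. The disturbance changes its composition, with $|d_i|\le c_i^f$, $\mathbf 1^\top d=0$ and $|\nu|\le\bar\nu<1$. We also assume the step-size condition

$$\theta\Big(1+m\sum_j\kappa_{ij}(T)\Big)\le1\qquad\text{for all } i \text{ and } T. \tag{2}$$

Then $c$ stays in its simplex, and $J=\partial c^+/\partial c$ is nonnegative with column sums $1-\theta$. The following is the standard compartmental estimate [4].

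**Proposition 2.1.** *For any reference $(x^*,u^*,\nu^*)$ in $\mathcal X$, the controller*

$$u=u^*+\big(f_T(x^*)-f_T(x)\big)/\Delta_t \tag{3}$$

*gives, for $k\ge1$, $T_k=T_k^*$ and*

$$\|c_{k+1}-c^*_{k+1}\|_1\le(1-\theta)\|c_k-c_k^*\|_1+\theta|\nu_k-\nu_k^*|. \tag{4}$$

*No controller achieves a decay factor below $1-\theta$ for all initial states.*

*Proof.* The temperatures agree after one sample. Then (4) follows from $\|J\|_1=1-\theta$, $\|d\|_1\le1$ and convexity of the simplex. For every input, $\mathbf 1^\top(c-c^*)$ is multiplied by exactly $1-\theta$ at each step. ∎

### 2.2 Contraction Metrics and Differential Dissipativity

Let $A$, $B$ and $B_\nu$ be the Jacobians of (1) with respect to $x$, $u$ and $\nu$.

**Definition 2.2.** A positive definite matrix function $M$ on $\mathcal X$ is a *DCCM with rate* $\beta\in(0,1)$ if every transition $x\to x^+$ in $\mathcal X$ with $\nu=0$ admits a gain $K$ such that

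$$(A+BK)^\top M(x^+)(A+BK)\preceq(1-\beta)M(x). \tag{5}$$

Put $V=\delta_x^\top M(x)\delta_x$. The metric *certifies* $(\beta,\gamma)$ for the output $h^\top c$ if every transition with $|\nu|\le\bar\nu$ admits $K$ such that $\delta_x^+=(A+BK)\delta_x+B_\nu\delta_\nu$ satisfies

$$V^+-(1-\beta)V\le-(h^\top\delta_c)^2+\gamma^2\delta_\nu^2\qquad\text{for all }\delta_x,\delta_\nu . \tag{6}$$

These are the conditions of [1, Theorem 2.2 and Definition 2.3], with the output form of the supply rate suggested there. We have dropped all regularity and uniform bounds on $M$, and $K$ may depend on the whole transition. Our lower bounds therefore cover SOS programmes of every degree, and any other parameterisation.

The metrics constructed next are smooth and uniformly bounded, and satisfy (5) strictly. They use the gain $K=-\Delta_t^{-1}\partial f_T/\partial x$, for which $\delta_T^+=0$. Its integral along any path is the controller (3).

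## 3. Explicit Contraction Metrics

### 3.1 Triangular Networks

**Proposition 3.1.** *If $G$ is triangular and $1-\beta>(1-\theta)^2$, then (1) has a constant DCCM with rate $\beta$.*

*Proof.* List $\delta_T$ first. Next list the species outside cycles, in topological order. Finally, for each pair $i\rightleftharpoons j$, list $\delta_{c_i}+\delta_{c_j}$ followed by $\delta_{c_i}$.

In these coordinates $A+BK$ is lower triangular and bounded on $\mathcal X$. Its diagonal entries have the forms $0$, $J_{ii}$, $1-\theta$ and $J_{ii}-J_{ij}$, all of modulus at most $1-\theta$. A constant diagonal scaling makes the remaining entries uniformly as small as desired. The spectral norm is then below $\sqrt{1-\beta}$. ∎

### 3.2 First-order Kinetics

For a general network we regularise the Fisher metric. The estimate below is its classical data-processing inequality (see [10]), with additional terms for the feed and the temperature.

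**Theorem 3.2.** *Let $m=1$ and $0<\beta<\theta$. For suitable $a,\epsilon,\varpi>0$,*

$$M(x)=\operatorname{diag}\Big(\frac{a}{c_1+\epsilon},\dots,\frac{a}{c_n+\epsilon},\varpi\Big)$$

*is a DCCM with rate $\beta$. If $\gamma^2(1-\beta/\theta)(1-\bar\nu)>1$, it can be chosen to certify $(\beta,\gamma)$ for all outputs with $\|h\|_\infty\le1$.*

*Proof.* Put $\tilde c=c^f+\nu d\ge(1-\bar\nu)c^f$ and $g=\partial c^+/\partial T$. Fix $\vartheta\in(0,1)$ and take $n\epsilon\le\vartheta\theta(1-\bar\nu)\min_ic^f_i$. Since $c^+=Jc+\theta\tilde c$ and $\sum_jJ_{ij}\le n$,

$$c_i^++\epsilon\ge\sum_jJ_{ij}(c_j+\epsilon)+(1-\vartheta)\theta\tilde c_i+\epsilon .$$

Also $\delta_c^+=J\delta_c+\theta d\,\delta_\nu+g\,\delta_T$. The Cauchy–Schwarz inequality gives

$$\frac{(\delta_{c_i}^+)^2}{c_i^++\epsilon}\le\sum_jJ_{ij}\frac{\delta_{c_j}^2}{c_j+\epsilon}+\frac{\theta d_i^2\,\delta_\nu^2}{(1-\vartheta)\tilde c_i}+\frac{g_i^2\delta_T^2}{\epsilon}.$$

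Let $F=\sum_i\delta_{c_i}^2/(c_i+\epsilon)$, so that $V=aF+\varpi\delta_T^2$. Summing over $i$ yields

$$V^+-(1-\beta)V\le-a(\theta-\beta)F+\frac{a\theta\,\delta_\nu^2}{(1-\vartheta)(1-\bar\nu)}-\Big((1-\beta)\varpi-\frac{a|g|^2}{\epsilon}\Big)\delta_T^2 .$$

Since $g$ is bounded, a large $\varpi$ makes the last bracket exceed one. This proves (5).

Moreover, $\|\delta_c\|_1^2\le(1+n\epsilon)F$. Under the condition on $\gamma$, we can choose $\vartheta$ and $\epsilon$ small and $a$ slightly above $(1+n\epsilon)/(\theta-\beta)$. The right side is then at most $-\|\delta_c\|_1^2-\delta_T^2+\gamma^2\delta_\nu^2$, which implies (6). ∎

Note that the dual metric $M^{-1}$, which is the decision variable in [1], is affine. The next section shows that higher degrees cannot improve this guarantee.

## 4. Limits of DCCM Synthesis

The argument has three parts. Arrhenius laws let the temperature select one fast reaction at a time. These reactions force every DCCM towards the Fisher metric. Washout then contracts that metric at only half the optimal rate.

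### 4.1 Test Reactors

A network $G$ that is not triangular contains a subnetwork $H$ of one of two types.

- **Type I:** $H$ is strongly connected and has at least three species. Name three of them $\mathsf A,\mathsf B,\mathsf C$.
- **Type II:** $H$ is $\mathsf B\rightleftharpoons\mathsf A\to\mathsf C$.

Number the reactions of $H$ by $r=1,\dots,N$. In Type II, use the order $\mathsf A\to\mathsf C$, $\mathsf A\to\mathsf B$, $\mathsf B\to\mathsf A$.

The test reactor contains two identical copies of $G$ and depends on a large parameter $\Lambda$. Each copy has total feed $1/2$, with feed $\Lambda^{-2}$ for each species other than $\mathsf A$. In Type I, set $\iota=0$ and let $\mu$ be the total feed of one copy of $H$, so that $\mu\to1/2$ as $\Lambda\to\infty$. In Type II, set $\iota=1$ and $\mu=1/(2\Lambda)$.

Reactions outside $H$ are switched off, and

$$\kappa_r(T)=\mu^{1-m}\Lambda^{\iota+2r\tau-r^2},\qquad \tau=(N+1)\frac{1/T_--1/T}{1/T_--1/T_+}. \tag{7}$$

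These are Arrhenius laws with positive activation energies. Fix $\theta_\Lambda\le\Lambda^{-N^2-2}$ so small that (2) holds for all $\theta\le\theta_\Lambda$.

Take $\nu=0$. Consider the states in which the two copies agree, each has total concentration $1/2$, and the species outside $H$ are at their feed values. This set is invariant. We parameterise it by $p$ as follows.

- In Type I, $c_i=\mu p_i$ on $H$, and $P$ is the open probability simplex.
- In Type II, $(c_{\mathsf A},c_{\mathsf B})=\mu p$ and $P=(0,\infty)^2$. The total determines $c_{\mathsf C}$.

Each compact subset of $P$ represents states in $\mathcal X$ once $\Lambda$ is large. For reaction $r$, say $i\to j$, put $X_r(p)=p_i^m(e_j-e_i)$, with $e_{\mathsf C}=0$ in Type II. Then

$$p^+=p+\theta\Lambda^\iota\Big(X_0(p)+O(1/\Lambda)+\sum_{r=1}^N\Lambda^{2r\tau-r^2}X_r(p)\Big), \tag{8}$$

where $X_0=e_{\mathsf A}-p$ in Type I and $X_0=e_{\mathsf A}$ in Type II. Error terms are understood in $C^1$ on compact sets. The *fast fields* are $X_1,\dots,X_N$, together with $X_0$ in Type II.

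We now eliminate the feedback gain. Given a covector $\xi$ on the coordinates of $p$, let $\hat\xi$ equal $\xi$ on the first copy, $-\xi$ on the second, and zero on all other coordinates. Then $\hat\xi^\top B=0$. The temperature acts equally on the two copies, so $A^\top\hat\xi=\widehat{J_k^\top\xi}$, where $J_k$ is the Jacobian of (8) at fixed temperature.

Write $w_k(\xi)=\hat\xi^\top M(x_k)^{-1}\hat\xi$. By (5) and the Cauchy–Schwarz inequality,

$$\big(\hat\xi^\top A\delta_x\big)^2=\big(\hat\xi^\top\delta_x^+\big)^2\le(1-\beta)\,w_{k+1}(\xi)\,V .$$

Maximising over $\delta_x$ with $V=1$ gives

$$w_k(J_k^\top\xi)\le(1-\beta)\,w_{k+1}(\xi). \tag{9}$$

A *schedule* is a finite temperature sequence that begins and ends at $T_-$. Every schedule is realised by some input. Let $W_\Lambda(p)$ be the matrix of the form $w$ at the state with coordinates $p$ and temperature $T_-$. If a schedule of $L$ steps takes $p$ to $q$ with Jacobian $J$, then (9) gives

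$$JW_\Lambda(p)J^\top\preceq(1-\beta)^LW_\Lambda(q)\preceq W_\Lambda(q). \tag{10}$$

From now on, $\Lambda\to\infty$ along a sequence, with arbitrary $\theta\le\theta_\Lambda$. The initial step at $T_-$ has a vanishing effect, so we do not mention it again.

For $r\ge1$ and $\lambda\in[1/2,2]$, set $\tau=r+\ln\lambda/(2r\ln\Lambda)$. For $r=0$, set $\tau=0$ and $\lambda=1$. Since $2r'r-r'^2=r^2-(r-r')^2$, equation (8) becomes

$$p^+=p+\sigma\big(\lambda X_r(p)+O(1/\Lambda)\big),\qquad\sigma=\theta\Lambda^{\iota+r^2}\le1/\Lambda .$$

Holding this temperature for $\lfloor s/\sigma\rfloor$ steps is called a *pulse*. By convergence of Euler's method, the pulse and its Jacobian converge to the time-$\lambda s$ flow of $X_r$ and its Jacobian. The convergence is uniform in $\lambda$ and on compact subsets of $P$.

The metrics may vary arbitrarily with $p$ and $\Lambda$, so approximate steering would not suffice. The following result supplies exact steering.

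**Proposition 4.1.** *For each $q\in P$ and $\epsilon>0$, there is a neighbourhood $U$ of $q$ in $P$ with this property. For all large $\Lambda$, any point of $U$ can be taken exactly to any other by a schedule with $\|J-I\|\le\epsilon$.*

*Proof.* There are weights $s_r>0$ on the fast fields with $\sum s_rX_r(q)=0$. In Type I, this holds because every reaction lies on a cycle. In Type II, pair $X_0$ with $X_1$, and $X_2$ with $X_3$.

The vectors $X_1(q),\dots,X_N(q)$ span the tangent space of $P$. Hence there are affine functions $\lambda_r(y)$ on that space with

$$\lambda_r(0)=1,\qquad\lambda_0\equiv1,\qquad\sum_r\lambda_r(y)s_rX_r(q)=y .$$

They take values in $[1/2,2]$ on some ball $|y|\le y_0$.

Apply one pulse for each fast field, with $s=ts_r$ and $\lambda=\lambda_r(y)$, and let $\Psi(p,y)$ be the endpoint. It is continuous in $y$, because the numbers of steps do not depend on $y$. Its limit as $\Lambda\to\infty$ is $p+ty+O(t^2+t|p-q|)$, with Jacobian $I+O(t)$ in $p$.

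Choose $t$ small, then $U$ small with diameter at most $ty_0/2$, and then $\Lambda$ large. We obtain $\|J-I\|\le\epsilon$ and $|\Psi(p,y)-p-ty|\le ty_0/2$. For $p,p'\in U$, the map $y\mapsto y+(p'-\Psi(p,y))/t$ sends the ball into itself. Brouwer's theorem gives $y$ with $\Psi(p,y)=p'$. ∎

**Proposition 4.2.** *Suppose that each test reactor in the sequence has a DCCM. Fix $p^\circ\in P$ and numbers $\alpha_\Lambda\ge\operatorname{tr}W_\Lambda(p^\circ)$. A subsequence of $W_\Lambda/\alpha_\Lambda$ converges locally uniformly to a continuous function $W\succeq0$. For every composition $\Phi$ of forward flows of fast fields,*

$$D\Phi(p)\,W(p)\,D\Phi(p)^\top\preceq W(\Phi(p)). \tag{11}$$

*Proof.* Proposition 4.1 with $\epsilon=1/2$ and (10) give $\|W_\Lambda(p)\|\le4\|W_\Lambda(p')\|$ for $p,p'\in U$ and large $\Lambda$. Since $P$ is connected, $W_\Lambda/\alpha_\Lambda$ is eventually bounded on each compact set.

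For smaller $\epsilon$, apply (10) in both directions. The oscillation of $W_\Lambda$ on $U$ is eventually at most $(2\epsilon+\epsilon^2)\sup_U\|W_\Lambda\|$. The diagonal argument of the Arzelà–Ascoli theorem now gives a locally uniform, continuous limit. Passing to the limit in (10) along pulses gives (11). ∎

### 4.2 Rigidity of the Limiting Metric

For $m=1$, the next result is a variant of the Chentsov–Campbell characterisation [12, 13]. We need it in one fixed dimension, for possibly singular forms, and using only the reactions of $H$.

**Proposition 4.3.** *Let $W\succeq0$ be continuous on $P$ and satisfy (11). If $m>1$, then $W=0$. If $m=1$, then*

$$W(p)=a\operatorname{diag}(p)+a'pp^\top \tag{12}$$

*for constants $a\ge0$ and $a'$, with $a'=0$ in Type II.*

*Proof.* A positive semidefinite matrix annihilates every vector on which its quadratic form vanishes. Hence

$$JW(p)J^\top\preceq W(q),\quad J^\top\xi=\xi,\quad w_p(\xi)=w_q(\xi)\quad\Longrightarrow\quad W(q)\xi=JW(p)\xi. \tag{13}$$

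*Step 1: redistribution between two species.* As time tends to infinity, the flow of a reaction $i\to j$ tends to the linear map that empties $i$ into $j$. The convergence is in $C^1$, locally where $p_i>0$. Call this limit a *transfer*. By continuity of $W$, (11) extends to compositions of transfers and flows, provided each source is nonempty when used and the endpoint lies in $P$.

Let $i\to j$ lie on a directed cycle. Let $p,q\in P$ agree outside $i,j$, with $p_i+p_j=q_i+q_j=s$. Starting from $p$, transfer $i$ into $j$. The cycle now has one empty site, and we regard the contents of its other sites as labelled parcels.

Consider the move that advances the parcel just behind the empty site. This move permutes the finite set of arrangements, so iterating it reaches the predecessor of the present arrangement. In that predecessor, the merged parcel is at $i$, site $j$ is empty, and all other parcels are in their original places.

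A finite flow of $i\to j$ now leads to $q$. The derivative of the scalar flow from $s$ to $q_i$ is $(q_i/s)^m$. Thus $JW(p)J^\top\preceq W(q)$, where $J$ preserves $v_i+v_j$ and all other coordinates of a vector $v$, and

$$(Jv)_i=(q_i/s)^m(v_i+v_j).$$

Now let $\xi_i=\xi_j$, so that $J^\top\xi=\xi$. Exchanging $p$ and $q$ shows that $w_p(\xi)$ is *constant on each segment in the direction $e_j-e_i$*. Taking $q=p$ in (13) gives

$$v_i=\Big(\frac{p_i}{p_i+p_j}\Big)^m(v_i+v_j),\qquad v=W(p)\xi. \tag{14}$$

For $m=1$, this says $v_i/p_i=v_j/p_j$.

*Step 2: Type I with $m=1$.* Taking $\xi=\mathbf 1$ in (14) gives $W\mathbf 1=a_0(p)\,p$. Put $Z_{ij}=W_{ij}/(p_ip_j)$. Taking $\xi=e_l$ gives $Z_{il}=Z_{jl}$ whenever $i,j$ are adjacent and $l\notin\{i,j\}$.

These identities connect all unordered pairs of distinct species. Indeed, one can slide one member of a pair until it is adjacent to the other, and then move the adjacent pair edge by edge. So the off-diagonal entries of $Z$ are all equal, and

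$$W=a(p)\big(\operatorname{diag}(p)-pp^\top\big)+a_0(p)\,pp^\top .$$

Both $a_0=w_p(\mathbf 1)$ and $W_{ll}=ap_l(1-p_l)+a_0p_l^2$ are constant on the segments of Step 1 when $l\notin\{i,j\}$. Hence $a_0$ and $a$ are constant along directions that span the tangent space, and so are constant. Testing on $\xi\perp p$ gives $a\ge0$.

*Step 3: an identity for $m>1$.* We claim that $w_p(e_i+e_j)=0$ whenever $i\to j$ lies on a cycle. Put $v=W(p)(e_i+e_j)$ and $s=p_i+p_j$. It suffices to prove

$$v_j=(p_j/s)^m(v_i+v_j). \tag{15}$$

Indeed, $(p_i/s)^m+(p_j/s)^m<1$, so adding (14) and (15) gives $w_p(e_i+e_j)=v_i+v_j=0$.

For a cycle of length two, (15) is (14) for the reverse reaction.

For a longer cycle, suppose that $p,q\in P$ agree off the cycle and that $p_l=q_{l'}$ for two of its sites. Starting from $p$, gather the contents of all its sites other than $l$ into the site preceding $l$. There are now two parcels and at least one empty site. Move them around the cycle without merging, until the parcel from $l$ is at $l'$ and the other is just ahead of it. Spread the latter by finite flows to reach $q$.

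The Jacobian of this composition satisfies $J^\top e_{l'}=e_l$. Therefore $W_{ll}(p)\le W_{l'l'}(q)$, and equality follows by symmetry.

Apply this with $q$ obtained from $p$ by exchanging coordinates $i$ and $j$, and put $v'=W(q)(e_i+e_j)$. Then

$$v'_i-v'_j=W_{ii}(q)-W_{jj}(q)=v_j-v_i .$$

Step 1 gives $v_i'+v_j'=v_i+v_j$. Hence $v_i'=v_j$, and (14) at $q$ is (15).

*Step 4: Type I with $m>1$.* Let $\mathcal K$ be the common kernel of all $W(p)$. Suppose that $\xi\in\mathcal K$ and that $\xi_i\ne\xi_j$ for a reaction $i\to j$. For its flow $\Phi$, the difference $D\Phi^\top\xi-\xi$ is a nonzero multiple of $e_i$. So (11) gives $e_i\in\mathcal K$.

By Step 3, $\mathcal K$ contains a nonconstant vector, and hence some $e_i$. Following reactions backwards and using strong connectivity, it contains every $e_i$. Thus $W=0$.

*Step 5: Type II.* The fields $X_0$ and $X_1$ move $p_{\mathsf A}$ in opposite directions and preserve $p_{\mathsf B}$. So $W_{\mathsf{BB}}$ depends only on $p_{\mathsf B}$.

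Apply (13) with $\xi=e_{\mathsf B}$. The flow of $X_0$ shows that $W_{\mathsf{AB}}$ is independent of $p_{\mathsf A}$. The flow of $X_1$ shows the same for $W_{\mathsf{AB}}/p_{\mathsf A}^m$. Hence $W$ is diagonal.

For $m>1$, Step 3 now gives $W=0$. For $m=1$, (14) gives $W=a(p)\operatorname{diag}(p)$. The function $a$ depends only on $p_{\mathsf B}$ by the above, and only on $p_{\mathsf A}+p_{\mathsf B}$ by Step 1. It is therefore constant. ∎

### 4.3 Limit on the Contraction Rate

**Theorem 4.4.** *Let $G$ be a network that is not triangular, and let $b>1$. For all sufficiently large $\Lambda$, all $\theta\le\theta_\Lambda$ and every $f_T$, the test reactor on two copies of $G$ has the following properties.*

1. *If $m>1$, it has no DCCM.*
2. *If $m=1$, it has no DCCM that is independent of $c$.*
3. *If $m=1$, it has no DCCM with rate $\beta\ge b\theta$.*

*Proof.* Suppose that one assertion fails along a sequence $\Lambda\to\infty$. Apply Proposition 4.2 with $\alpha_\Lambda=\operatorname{tr}W_\Lambda(p^\circ)$, so that $W\ne0$.

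For $m>1$, this contradicts Proposition 4.3. In the second case $W$ is constant, whereas (12) is constant only if $a=a'=0$. In the third case we may take $\beta=b\theta$, since lowering $\beta$ preserves (5). We treat the two types separately.

*Type I.* Hold $\tau=0$ for $\lfloor t/\theta\rfloor$ steps, where $t>0$. The limiting motion is $p(t)=e_{\mathsf A}+e^{-t}(p-e_{\mathsf A})$, with Jacobian $e^{-t}I$. Thus (10) gives

$$e^{-2t}W(p)\preceq e^{-bt}W(p(t)). \tag{16}$$

If $a=0$, testing on a covector orthogonal to $p(t)$ but not to $p$ gives $a'=0$. Hence $a>0$.

Take $p_{\mathsf B}=p_{\mathsf C}$ and $\xi=e_{\mathsf B}-e_{\mathsf C}$. Then $w_p(\xi)=2ap_{\mathsf B}$ and $w_{p(t)}(\xi)=2ap_{\mathsf B}e^{-t}$. So (16) implies $e^{-2t}\le e^{-(b+1)t}$, contradicting $b>1$.

*Type II.* Here $a>0$ because $W\ne0$. Start from $p=(1,1)$ and hold $\tau=1/2$ for $\lfloor t/\theta\rfloor$ steps. The three rate constants are $\Lambda$, $\Lambda^{-1}$ and $\Lambda^{-5}$. The square $[0,2]^2$ is invariant for large $\Lambda$, and on it

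$$p_{\mathsf A}^+=p_{\mathsf A}+\theta\Lambda\big(1-p_{\mathsf A}+O(1/\Lambda)\big),\qquad p_{\mathsf B}^+=(1-\theta)p_{\mathsf B}+O(\theta/\Lambda).$$

The endpoint therefore tends to $(1,e^{-t})$.

Each one-step Jacobian has $\ell_1$ norm at most one, and its $\mathsf B$ row is $(1-\theta)e_{\mathsf B}^\top+O(\theta/\Lambda)$. So the $\mathsf B$ row of their product tends to $e^{-t}e_{\mathsf B}^\top$. Testing (10) on $e_{\mathsf B}$ gives $ae^{-2t}\le ae^{-(b+1)t}$, the same contradiction. ∎

Since the optimal factor $1-\beta=(1-\theta)^2$ corresponds to $\beta=2\theta-\theta^2$, the threshold $\beta=\theta$ is half the optimal exponent. Together with Section 3, the theorem establishes the table in Section 1. For first-order networks, the SOS hierarchy thus guarantees nothing with a dual metric of degree zero, and gains nothing in the worst case beyond degree one.

### 4.4 Limit on the Disturbance Gain

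Consider a Type I test reactor with $m=1$. Let $d$ equal $c^f$ on the first copy and $-c^f$ on the second. Put $h_0=e_{\mathsf B}-e_{\mathsf C}$, and let $h$ be the concentration part of $\hat h_0$, so that $\|h\|_\infty=1$.

**Theorem 4.5.** *Let $b,\gamma>0$ satisfy $\gamma^2(1-b)<1$. For all sufficiently large $\Lambda$, all $\theta\le\theta_\Lambda$ and every $f_T$, no metric certifies $(b\theta,\gamma)$ for this reactor and output, even when $\bar\nu=0$.*

*Proof.* Suppose otherwise along a sequence, and put $\beta=b\theta$. We have $B_\nu^\top\hat\xi=\theta\,\chi^\top\xi$, where $\chi$ is twice the feed of one copy of $H$. Thus $\chi\to e_{\mathsf A}$.

For $\eta\in\mathbb R$, apply the Cauchy–Schwarz inequality and (6) to $\hat\xi^\top\delta_x^++\theta\eta\,h^\top\delta_c$. Its square is at most

$$\big(w_{k+1}(\xi)+\theta^2\eta^2\big)\big((1-\beta)V+\gamma^2\delta_\nu^2\big).$$

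Maximising over $(\delta_x,\delta_\nu)$, as for (9), gives

$$w_{k+1}(\xi)-\frac{w_k(J_k^\top\xi+\theta\eta h_0)}{1-\beta}\ge\theta^2\big(\gamma^{-2}(\chi^\top\xi)^2-\eta^2\big). \tag{17}$$

Condition (6) implies (5), so Proposition 4.2 applies with $\alpha_\Lambda=\theta+\operatorname{tr}W_\Lambda(p^\circ)$. Along a subsequence, $\theta/\alpha_\Lambda\to\omega\in[0,1]$. The limit $W$ has the form (12), and $\operatorname{tr}W(p^\circ)=1-\omega$.

Hold $\tau=0$ for $\lfloor t/\theta\rfloor$ steps and use the covectors $\xi_k=J_k^\top\xi_{k+1}+\theta\eta h_0$. Multiply (17) by $(1-\beta)^{k+1}/\alpha_\Lambda$, sum over $k$ and pass to the limit. This gives

$$e^{-bt}w_{p(t)}(\xi(t))-w_p(\xi(0))\ge\omega\int_0^te^{-bs}\big(\gamma^{-2}\xi_{\mathsf A}(s)^2-\eta^2\big)\,ds$$

for every solution of $\dot p=e_{\mathsf A}-p$, $\dot\xi=\xi-\eta h_0$ with $p(0)\in P$. Differentiating at $t=0$,

$$\xi^\top\big(\dot W+(2-b)W\big)\xi-2\eta\,h_0^\top W\xi+\omega\eta^2\ge\omega\gamma^{-2}\xi_{\mathsf A}^2 .$$

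By (12), this inequality is polynomial in $p$, so it also holds at $p=(e_{\mathsf B}+e_{\mathsf C})/2$. The covectors $e_{\mathsf A}$ and $h_0$ are orthogonal to this $p$, so the $a'$ term contributes nothing for either. Taking $\xi=e_{\mathsf A}$ with $\eta=0$, and then $\xi=h_0$, yields

$$a\ge\omega\gamma^{-2},\qquad(1-b)a-2a\eta+\omega\eta^2\ge0\quad\text{for all }\eta .$$

If $W=0$, then $\omega=1$ and the first inequality fails. Hence $W\ne0$, and $a>0$ by (16). The second inequality now forces $\omega>0$ and $a\le\omega(1-b)$. Thus $\gamma^{-2}\le1-b$, a contradiction. ∎

Note that Theorems 3.2 and 4.5 meet as $\bar\nu\to0$. The worst-case boundary over first-order reactors and outputs with $\|h\|_\infty\le1$ is therefore $\gamma^2(1-\beta/\theta)=1$.

### 4.5 Arbitrary Sampling Periods

The preceding examples have a fixed number of species and a small $\theta$. If the number of species may grow and the rate functions need not be Arrhenius laws, the threshold $\beta=\theta$ is sharp at every sampling period. The averaging over signs below is the device familiar from lower bounds for constant quadratic forms [8].

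**Proposition 4.6.** *For all $0<\theta<\beta<1$, some first-order reactor (1) with smooth rate functions has no DCCM with rate $\beta$.*

*Proof.* Put $\ell=1-\theta$. Choose $L\ge3$ with $\ell^L<1/2$ and $\ell(1-\ell^L)^{1/L}>1-\beta$. Let $N$ be the largest integer below $\ell^{-L}$.

Use a species $0$ and pairs $(i,\pm)$ for $1\le i\le N$. Each paired species has feed $\varphi$, and species $0$ has the remainder. For a column-stochastic matrix $S(T)$, the rates $\kappa_{ij}=(\ell/\theta)S_{ji}$ satisfy (2) and give $c^+=\ell S(T)c+\theta c^f$.

By a partition of unity, choose $S(T)$ to equal each of the following matrices on its own temperature interval:

- the identity $I$;
- $S_\sigma$, for $\sigma\in\{\pm1\}^N$, which fixes $0$ and sends $(i,\pm)$ to $(1,\pm\sigma_i)$;
- $R_i$, which exchanges pairs $1$ and $i$, and distributes a fraction of species $0$ equally among the paired species outside pair $i$.

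Inside these intervals $\partial c^+/\partial T=0$. So (9) holds there for all concentration covectors, with $J_k=\ell S$.

Start with every paired species at a small concentration $z>0$, and with total concentration one. Apply $I$, then $S_\sigma$, then $I$ another $L-3$ times, and finally $R_i$. Whatever $\sigma$ is, each species of pair $i$ ends at

$$\ell^{L-1}N(\ell z+\theta\varphi)+(1-\ell^{L-1})\varphi .$$

Since $N\ell^L<1$, this equals $z$ for some $\varphi>0$ proportional to $z$. Without the contribution from species $0$, the other paired species would end at $(1-\ell^{L-1})\varphi<z$. For small $z$, the fraction in $R_i$ can be chosen to restore them to $z$. All these schedules then return exactly to the same concentrations, and we reset the temperature to its initial value.

Put $\xi_i=e_{(i,+)}-e_{(i,-)}$, and let $w$ be the dual form at the initial state. Since $R_i^\top\xi_i=\xi_1$ and $S_\sigma^\top\xi_1=\sum_j\sigma_j\xi_j$, iterating (9) gives

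$$(1-\beta)^Lw(\xi_i)\ge\ell^{2L}\,w\Big(\sum_j\sigma_j\xi_j\Big).$$

Averaging over $\sigma$ replaces the last factor by $\sum_jw(\xi_j)>0$. Summing over $i$ gives $(1-\beta)^L\ge N\ell^{2L}\ge\ell^L(1-\ell^L)$, contrary to the choice of $L$. ∎

## 5. Illustrative Example

The CSTR of [1] has the reactions $\mathsf A\to\mathsf B$, $\mathsf A\to\mathsf C$ and $\mathsf A\to\mathsf D$, with $\theta\approx0.25$. This network is triangular. With all concentrations in the state, and on a temperature range satisfying (2), Proposition 3.1 certifies every $\beta<2\theta-\theta^2\approx0.44$. (The model in [1] omits the products, so the total concentration does not limit its rate.)

Now make the first reaction reversible. Controller (3) still tracks at the washout rate, but the network contains $\mathsf B\rightleftharpoons\mathsf A\to\mathsf C$. With a positive feed and (2), Theorem 3.2 guarantees only $\beta<\theta$.

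Theorem 4.4 shows that no better guarantee is available for a reactor containing two copies of this scheme. The copies can be read as mirror-image molecules in a racemic feed, which heating cannot distinguish. Six reacting species suffice, with

$$\kappa_{\mathsf{AC}}=\Lambda^{2\tau},\qquad\kappa_{\mathsf{AB}}=\Lambda^{4\tau-3},\qquad\kappa_{\mathsf{BA}}=\Lambda^{6\tau-8},\qquad\tau\in[0,4].$$

If the reactions are instead of second order, the corresponding test reactor has no DCCM at all.

If $\mathsf A\to\mathsf C$ is also made reversible, Theorem 4.5 applies. To compare it with the actual performance, put $\rho=\sqrt{1-\beta}>1-\theta$. By (4) and the Cauchy–Schwarz inequality, once the temperatures agree, the storage

$$\frac{\|c-c^*\|_1^2}{\rho(\rho-1+\theta)}$$

satisfies the incremental counterpart of (6) with $\gamma=\theta/(\rho-1+\theta)$. For $\beta=b\theta$, small $\theta$ and small disturbances, the comparison is as follows.

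| $b$ | Gain guaranteed by the $\ell_1$ storage, $1/(1-b/2)$ | Worst-case DCCM gain, $1/\sqrt{1-b}$ |
|---|---|---|
| $0.5$ | $1.33$ | $1.41$ |
| $0.9$ | $1.82$ | $3.16$ |
| $1$ | $2$ | no finite bound |

Both columns are achieved by the same controller (3). The difference is due entirely to the quadratic form of the certificate.

## 6. Conclusion

For the reactors (1), DCCMs guarantee all, half or none of the optimal tracking exponent, according to the cycles of the network and the reaction order. For first-order kinetics, an affine dual metric approaches both the best worst-case rate and the best worst-case small-disturbance gain. Further improvement requires a different class of certificates, such as Finsler metrics [14].

The lower bounds are worst-case statements. The Arrhenius examples are stiff, use abrupt temperature changes and rely on an exact symmetry between two copies of the network. We have not shown that they persist when this symmetry is broken, and the required size of $\Lambda$ is not explicit. Reactions between two different species are not covered.
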